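# THE CONNECTED COMPONENTS OF THE SET OF EXTREME POINTS IN SEMI-INFINITE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We count the connected components of the set of extreme points of a semi-infinite linear program with $n$ variables, smooth data and a bounded feasible region. If the index set is an interval and the constraint coefficients are analytic, then almost every polynomial perturbation of the right hand side leaves at most two components, however large $n$ may be. If the right hand side is also analytic, any two extreme points are then joined by a path which consists of extreme points and at most one edge. Other index sets are treated under a rank condition on the coefficients, again for almost every perturbation. For finite unions of intervals and points we give an exact formula. The greatest number of components is $2n$ for two intervals, and has order $n^{r-1}$ for a fixed number $r$ of intervals. For a fixed polytope with $e\ge1$ edges it is $O(n^{e-1})$. Examples in three variables show that a path may need arbitrarily many edges if the cost is not allowed to increase.

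*Key words*: Semi-infinite programs, extreme points, simplex algorithm, connectedness, perturbation.

## 1. Introduction

The vertices of a polytope are isolated, and the simplex algorithm travels between them along edges. The extreme points of a semi-infinite linear program can also be moved continuously. In this paper we ask how far such movement can take us. The program is

$$\text{SIP:}\qquad \text{minimize } c^{\mathrm T}x\quad\text{subject to } a(s)^{\mathrm T}x\ge b(s)\ \text{ for all } s\in S,\qquad x\in\mathbb R^n,$$

where $S\subset\mathbb R^p$ is compact and $a$, $b$ are smooth.

Anderson and Lewis [1] gave a primal algorithm for SIP with two kinds of step. The first releases an active point, much as in the classical method, and the second displaces the active points within $S$. They showed that, under regularity assumptions, the extreme points are locally arranged in manifolds. They also reported that their test problems on an interval needed only steps of the second kind.

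Let us call a continuous path of extreme points a *slide*, and a move from one end of an edge of the feasible region to the other a *pivot*. We call a connected component of the set of extreme points a *piece*. How many pieces can there be, and how many pivots are unavoidable if sliding is free?

For arbitrary data there is no bound. Take any polytope $\{x: v_i^{\mathrm T}x\ge-1,\ i=1,\dots,m\}$, and let $L_1,\dots,L_m$ be the Lagrange polynomials of $m$ nodes in $S=[0,1]$. The polynomial data $a=\sum L_i^2v_i$ and $b=-\sum L_i^2$ have this polytope as their feasible region, so each vertex is a piece.

Our main result is that this behaviour is exceptional. Suppose that $S=[0,1]$, that $a$ is analytic and that the feasible region is non-empty and bounded. Then, after almost every polynomial perturbation of $b$, *there are at most two pieces*. If $b$ is analytic, one pivot suffices to pass between any two extreme points (Theorem 8). This applies in particular to the example just given.

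The reason is found in the dual problem. A cost vector with several optimal solutions normally has a dual solution carried by few points. On an interval, the measures carried by so few points form a copy of $\mathbb R^{n-1}$. A closed subset of $\mathbb R^{n-1}$, however it is properly embedded in $\mathbb R^n$, cuts that space into at most two parts.

We know of no earlier bound on the number of pieces. Larman and Rogers [8] proved that any two exposed points of a convex body can be joined within the union of its extreme points and edges, but the number of edges is not controlled. Edge-following is also the basis of the recent infinite-dimensional method of Smith and Ryan [14]. The descriptions of generic feasible regions and convex hulls by Jongen and Zwier [6] and Sedykh [12] are local, as are the active manifolds of Bolte, Daniilidis and Lewis [3]. The closest global results are those of Sedykh [13], which give linear relations among the Euler characteristics of the strata of a generic family of minimization problems. Finally, our count of interpolation conditions is the one behind the uniqueness theorem of Bojanic and DeVore [2] for one-sided polynomial approximation.

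Section 2 contains the definitions, and Section 3 shows what is gained by perturbing $b$. In Section 4 we bound the number of pieces for a general index set. In Section 5 this bound becomes an exact formula for one-dimensional index sets, and we give extremal examples. Section 6 concerns paths along which the cost never increases, and Section 7 concerns index sets of higher dimension.

## 2. The semi-infinite program: Definitions and assumptions

Throughout, $n\ge2$, and $a$, $b$ are restrictions of $C^\infty$ functions on $\mathbb R^p$. "Analytic" means real analytic near $S$.

We suppose that $S$ is partitioned into finitely many connected smooth submanifolds, called *faces*, such that for each face $\sigma$ the set $\bar\sigma\setminus\sigma$ is covered by faces of smaller dimension. For a polytope we use the relative interiors of its usual faces. An isolated point of $S$ represents an ordinary linear constraint.

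We write $F$ for the feasible region and $z_x=a^{\mathrm T}x-b$ for the slack. The *active set* of $x\in F$ is $Z(x)=\{s\in S: z_x(s)=0\}$. Unless the contrary is stated we assume that

$$\{g: a(s)^{\mathrm T}g\ge0\text{ for all }s\in S\}=\{0\}.\tag{1}$$

This holds if $F$ is non-empty and bounded, and it makes $F$ bounded for every $b$.

A point $s$ in a face of dimension $d$ has *weight* $w(s)=d+1$. The weight $w(t)$ of a finite set $t\subset S$ is the sum of the weights of its points. On an interval this is twice the index used in moment theory [7].

Following [1], let $\hat z(t)\in\mathbb R^{w(t)}$ list the values of a function $z$ at the points of $t$, together with its first derivatives along their faces. Let $\hat A(t)$ be the matrix with columns $\hat a_1(t),\dots,\hat a_n(t)$. Since active points minimize the slack,

$$\hat A(t)x=\hat b(t)\qquad\text{whenever } x\in F\text{ and } t\subset Z(x).\tag{2}$$

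The *pattern* of $t$ records how many of its points lie in each face. The sets with a given pattern $\pi$, having $k$ points and weight $w(\pi)$, form a connected manifold $T_\pi$ of dimension $w(\pi)-k$. We call $\pi$ *free* if $w(\pi)=n-1$ and every $t\in T_\pi$ is contained in $Z(x)$ for some $x\in F$.

Our perturbations come from the space $P$ of polynomials on $\mathbb R^p$ of degree at most $2n+1$, with Lebesgue measure. We use Hermite interpolation in the following form: derivatives of orders less than $m_i$ at distinct points $s_i$ can be matched by a polynomial of degree less than $\sum m_i$. In particular, $\beta\mapsto\hat\beta(t)$ maps $P$ onto $\mathbb R^{w(t)}$ if $t$ has at most $n+1$ points.

We say that $a$ satisfies the *rank condition* if, for each pattern with $w(\pi)\ge n$, the set

$$T^0_\pi=\{t\in T_\pi:\ \text{the vectors } a(s),\ s\in t,\text{ are independent and }\operatorname{rank}\hat A(t)<n\}$$

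has measure zero in $T_\pi$. When $T_\pi$ is a point, this means that $T^0_\pi$ is empty.

**Lemma 1.** (a) *The rank condition holds if all faces have dimension at most one and the Wronskian of $a_1,\dots,a_n$ is non-zero almost everywhere on each one-dimensional face.*

(b) *For any $S$ and $a$, it holds for $a+\alpha$ for almost every $\alpha\in P^n$.*

**Proof.** (a) The points of $t$ in zero-dimensional faces are fixed by $\pi$, and we may suppose that their rows are independent. Add the other points one at a time, and let $U$ be the null space of the rows obtained so far.

Suppose that $\dim U\ge2$. Choose independent $g_1,g_2\in U$, and put $f_i=a^{\mathrm T}g_i$ and $\omega=f_1f_2'-f_1'f_2$. At a point where the Wronskian of $a$ is non-zero, the span of $f_1,f_2$ has a basis vanishing to distinct finite orders $i<j$. There $\omega$ vanishes to the finite order $i+j-1$. Zeros of finite order are isolated, so $\omega\ne0$ almost everywhere. Hence almost every choice of the next point reduces $\dim U$ by two.

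If $\dim U=1$, the same argument applied to $f_1$ shows that almost every choice reduces it to zero. By Fubini's theorem, $\hat A(t)$ has rank $n$ for almost every $t$.

(b) Only patterns with at most $n$ points matter. For fixed $t$, the matrix $\hat A(t)$ is a surjective affine function of $\alpha$, and so has rank $n$ for almost every $\alpha$. Now apply Fubini's theorem. □

We shall need three elementary facts about the compact convex set $F$. Let $F(c)$ be the optimal set for the cost $c$, written $x(c)$ when it is a single point. First, $F(c)$ is upper semicontinuous in $c$, so $x(c)$ is continuous where it is defined. Secondly, the two optimality inequalities give

$$g^{\mathrm T}y\le g^{\mathrm T}x\qquad\text{if } x\in F(c),\quad y\in F(\lambda c+\theta g),\quad\lambda\ge0,\quad\theta>0.\tag{3}$$

Thirdly, an extreme point $\xi$ lies in *caps* $\{x\in F: g^{\mathrm T}x<\gamma\}$ of arbitrarily small diameter. To see this, separate $\xi$ from the convex hull of $\{x\in F:\|x-\xi\|\ge\varepsilon\}$.

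## 3. Regular programs

Let $N$ be the set of all linear combinations $\sum_{s\in t}\lambda_sa(s)$ for which $t$ is a finite subset of some active set, $w(t)\ge n$ and $\operatorname{rank}\hat A(t)<n$. Write $\mathcal H^m$ for $m$-dimensional Hausdorff measure. We call the program *regular* if:

(R1) for every $x\in F$ the vectors $a(s)$, $s\in Z(x)$, are linearly independent;

(R2) $\mathcal H^{n-1}(N)=0$;

(R3) every free pattern remains free when $b$ is replaced by $b+\beta$, for all sufficiently small $\beta\in P$.

The first two conditions play the part of assumptions (a) and (b) in [1, Section 7]. They allow up to $n$ active points, and so do not exclude degeneracy.

**Lemma 2.** *If $a$ satisfies the rank condition, then the program with right hand side $b+\beta$ is regular for almost every $\beta\in P$.*

**Proof.** Fix a pattern $\pi$ with $k\le n+1$ points, and one of countably many charts covering $T_\pi$. Put

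$$G(x,t,\beta)=\hat A(t)x-\hat b(t)-\hat\beta(t).$$

As $\partial G/\partial\beta$ is surjective, $L=G^{-1}(0)$ is a manifold and its projection to $T_\pi$ is a submersion. By Sard's theorem, almost every $\beta$ is a regular value of the projection $L\to P$. For such $\beta$, the map $G(\cdot,\cdot,\beta)$ has surjective derivative on its zero set $L_\beta$, which is therefore empty or a manifold of dimension $n-k$.

The $k$ components of $G$ which are values of the slack have zero $t$-derivative on $L_\beta$. Their $x$-derivatives $a(s)$, $s\in t$, must therefore be independent. In view of (2), this excludes $n+1$ active points and proves (R1).

Now let $k\le n\le w(\pi)$. The points of $L$ with $t\in T^0_\pi$ form a null set. Apply Fubini's theorem where $L\to P$ is a submersion. For almost every $\beta$ it shows that

$$K=\{(x,t,\lambda)\in L_\beta\times\mathbb R^k: t\in T_\pi^0\}$$

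is null in an $n$-dimensional manifold, so $\mathcal H^n(K)=0$. By the slicing inequality [10, Theorem 7.7], almost every level set of a Lipschitz function on an $\mathcal H^n$-null set is $\mathcal H^{n-1}$-null. We may thus choose $\theta_1,\dots,\theta_n$ with

$$\mathcal H^{n-1}(K\cap\{x_j=\theta_j\})=0,\qquad j=1,\dots,n.$$

If $(x,t,\lambda)\in K$, there is a $g\ne0$ with $\hat A(t)g=0$. The whole line $(x+\mathbb Rg,t,\lambda)$ lies in $K$, and it meets one of these $n$ slices. The smooth map $(x,t,\lambda)\mapsto\sum\lambda_sa(s)$ is constant on that line. It therefore takes $K$ to an $\mathcal H^{n-1}$-null set. Countably many such images cover $N$, which proves (R2).

Lastly, the set of $\beta$ for which a given pattern is free is convex, as for the type cones of polytopes [11]. Indeed, a convex combination of non-negative slacks vanishing on $t$ is non-negative and vanishes on $t$. The boundary of a convex set is null, and only finitely many patterns have weight $n-1$. This proves (R3). □

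## 4. Walls in the space of cost vectors

In this section the program is regular and $F\ne\emptyset$. Give the finite non-negative measures on $S$ the weak* topology, in which the sets $\{\mu:\mu(S)\le C\}$ are compact. Let $\Delta$ consist of the measures carried by $Z(x)$ for some $x\in F$, and put

$$\Phi(\mu)=\int_S a(s)\,\mathrm d\mu(s).$$

**Lemma 3.** *The map $\Phi:\Delta\to\mathbb R^n$ is a homeomorphism. For $\mu\in\Delta$,*

$$F(\Phi(\mu))=\{y\in F:\operatorname{supp}\mu\subset Z(y)\}.\tag{4}$$

**Proof.** If $\mu$ is carried by $Z(x)$, then $\int z_y\,\mathrm d\mu=\Phi(\mu)^{\mathrm T}(y-x)$ for all $y$. This gives (4).

Let $c\in\mathbb R^n$ and $x\in F(c)$. By (R1) there are vectors $g$ with $a^{\mathrm T}g>0$ on $Z(x)$. For any such $g$ and small $\varepsilon>0$, the slack of $x+\varepsilon g$ is positive on $S$, and so $c^{\mathrm T}g\ge0$. By a limiting argument the same inequality holds whenever $a^{\mathrm T}g\ge0$ on $Z(x)$. Farkas' lemma now gives a $\mu$ carried by $Z(x)$ with $\Phi(\mu)=c$. By (4) and (R1), it is the only preimage of $c$ in $\Delta$.

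Taking $y$ with positive slack in the first identity gives $\mu(S)\le C\|\Phi(\mu)\|$ on $\Delta$. Also $\Delta$ is closed, because $F$ is compact and $\int z_x\,\mathrm d\mu=0$ is a closed condition. Thus $\Phi$ is a proper continuous bijection. □

Let $B_m$ be the set of non-negative measures whose support has weight at most $m$. Let $M_\pi$ be the set of those whose support has pattern $\pi$. It is a connected manifold of dimension $w(\pi)$.

Suppose that $\mu_j\to\mu$. Near each point of $\operatorname{supp}\mu$ there is eventually a point of $\operatorname{supp}\mu_j$, which lies either in the same face or in one of greater dimension. It follows that $B_m$ is closed, and that $B_m\setminus B_{m-1}$ is the disjoint union of the relatively open sets $M_\pi$ with $w(\pi)=m$.

Define the closed sets

$$X=\Delta\cap B_{n-1},\qquad\Gamma=\bigcup_{\pi\text{ free}}\overline{M_\pi}\subset X,\qquad W=\Phi(X),\qquad W_0=\Phi(\Gamma).$$

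The *wall* $W$ has Lebesgue measure zero, since it is covered by smooth images of manifolds of dimension less than $n$. We call the components of $\mathbb R^n\setminus W$ *chambers*.

To count them we use Alexander–Spanier cohomology with compact supports and coefficients in $\mathbb Z_2$, denoted by $H^j$. We need the following standard properties (see Massey [9]).

- A closed subset $Y'$ of a locally compact space $Y$ gives an exact sequence
$$\cdots\to H^j(Y\setminus Y')\to H^j(Y)\to H^j(Y')\to H^{j+1}(Y\setminus Y')\to\cdots.$$
- A locally closed subset of an $m$-manifold has $H^j=0$ for $j>m$. By induction, the same holds for a locally closed subset of $B_m$.
- A connected $m$-manifold has $H^m=\mathbb Z_2$, and each of its proper closed subsets has $H^m=0$.
- Cohomology is additive over disjoint open sets, vanishes for a closed half-space, and satisfies $H^{n-1}(\mathbb R^n)=0$.

**Lemma 4.** (a) *If $Y\subset X$ is closed, then $\mathbb R^n\setminus\Phi(Y)$ has $1+\dim H^{n-1}(Y)$ components.*

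(b) *$H^{n-1}(X)\cong H^{n-1}(\Gamma)$, and its dimension is at most the number of free patterns.*

(c) *Each component of $\mathbb R^n\setminus W_0$ contains exactly one chamber.*

**Proof.** By Lemma 3, $\Phi(Y)$ is closed and homeomorphic to $Y$. Since $H^n(Y)=0$, the sequence

$$0\to H^{n-1}(Y)\to H^n(\mathbb R^n\setminus\Phi(Y))\to\mathbb Z_2\to0$$

is exact. The dimension of its middle term is the number of components, which proves (a).

The space $X\setminus\Gamma$ consists of a relatively closed part lying in $B_{n-2}$, and the sets $X\cap M_\pi$ for the non-free patterns of weight $n-1$. Each of the latter is a proper closed subset of $M_\pi$. Hence $H^{n-1}(X\setminus\Gamma)=H^n(X\setminus\Gamma)=0$, which gives the isomorphism in (b). Since $H^{n-1}(\Gamma\cap B_{n-2})=0$, the group $H^{n-1}(\Gamma)$ is a quotient of $\bigoplus_{\pi\text{ free}}H^{n-1}(M_\pi)$. This gives the bound.

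Thus the complements of $W$ and $W_0$ have the same finite number of components. Each component of the second contains a chamber, because $W$ has no interior. This proves (c). □

**Theorem 5.** *A feasible regular program has at most $1+\dim H^{n-1}(\Gamma)$ pieces. In particular, if no pattern is free then its set of extreme points is connected.*

**Proof.** Let $c\notin W\cup N$, and let $t$ be the support of $\Phi^{-1}(c)$. Then $\hat A(t)$ has rank $n$. By (2) and (4), the optimal set is a single point $x(c)$, which is extreme.

For each chamber $\Omega$, the set $\Omega\setminus N$ is path connected. Indeed, if $c\notin N$, then by (R2) the segment $[c,c']$ misses $N$ for almost every $c'$. Hence two points outside $N$ in an open ball are joined in that ball by two segments which miss $N$. A chain of balls completes the argument.

It follows that $x(\Omega\setminus N)$ is path connected. The set $E_\Omega$ of extreme points in its closure is therefore connected.

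These sets cover the extreme points. Given an extreme point, take a small cap containing it, defined by a vector $g$. The cap contains $F(g)$, and so contains $x(c)$ for all $c\notin W\cup N$ near $g$. As there are finitely many chambers, the given point belongs to some $E_\Omega$. The theorem now follows from Lemma 4. □

## 5. One-dimensional index sets

Let $S\subset\mathbb R$ be a disjoint union of $r\ge1$ closed intervals and $q\ge0$ points. We shall show that the bound of Theorem 5 is then exact. The first step is to show that the optimal sets on $W_0$ stay large, even when active points collide.

**Lemma 6.** *For a feasible regular program on such an $S$, there is a $\delta>0$ with $\operatorname{diam}F(c)\ge\delta$ for all $c\in W_0$.*

**Proof.** For each end $u$ of an interval, fix a point $u'\notin S$ such that no point of $S$ lies strictly between $u$ and $u'$. For all other $u\in S$ put $u'=u$. Let $\pi$ be free, and for $t\in T_\pi$ define

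$$\psi_t(s)=\prod_{u\in t}(s-u)(s-u').$$

These polynomials form a bounded subset of $P$. Moreover $\psi_t(s)\ge\rho\prod_{u\in t}|s-u|^{w(u)}$ on $S$, with $\rho>0$ independent of $t$.

By (R3) there is an $\varepsilon>0$ such that $\pi$ is free for every right hand side $b+\varepsilon\psi_t$. So for each $t$ there is an $x$ with $z_x\ge\varepsilon\psi_t$ on $S$ and $z_x=0$ on $t$.

Since $\hat A(t)$ has $n-1$ rows, it annihilates a unit vector $g$. The remainder formula for Hermite interpolation gives

$$|a(s)^{\mathrm T}g|\le C\prod_{u\in t}|s-u|^{w(u)},\qquad s\in S,$$

where $C>0$ depends only on a bound for $a^{(n-1)}$ on the convex hull of $S$. Hence the points $x\pm(\varepsilon\rho/C)g$ are feasible, and both have $t$ in their active sets. By (4) this proves the assertion on $\Phi(M_\pi)$. Upper semicontinuity extends it to the closure. □

On a single interval there are exactly two patterns of each positive weight. For weight $2k$ we have either $k$ interior points, or $k-1$ interior points and both ends. For weight $2k+1$ we have $k$ interior points and one of the two ends.

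For a pattern $\pi$ on $S$, let $\partial\pi$ be the formal sum of all patterns which agree with $\pi$ on every component of $S$ but one, and have weight one less on that component. Extend $\partial$ linearly over $\mathbb Z_2$. We write $[y^m]$ for the coefficient of $y^m$ in a power series.

**Theorem 7.** *Consider a feasible regular program on $r$ intervals and $q$ points. Let $\nu$ be the dimension of the kernel of $\partial$ on the span of the free patterns. Then there are exactly $1+\nu$ pieces, and*

$$1+\nu\ \le\ 1+[y^{n-1}]\frac{(1+y)^{r+q-1}}{(1-y)^r}.\tag{5}$$

*The graph whose nodes are the pieces, two being adjacent when an edge of $F$ joins them, is connected.*

**Proof.** We first show that the sets $E_\Omega$ are disjoint. Suppose that $\xi\in E_\Omega\cap E_{\Omega'}$. Take a cap containing $\xi$, defined by $g$, of diameter less than $\delta$. It contains points $x(c)$ and $x(c')$ with $c\in\Omega\setminus N$ and $c'\in\Omega'\setminus N$.

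By (3), the cap contains the optimal set of every cost on the segments $[c,g]$ and $[c',g]$. These segments therefore miss $W_0$, by Lemma 6, and Lemma 4(c) gives $\Omega=\Omega'$. Thus the $E_\Omega$ are finitely many disjoint, connected, relatively closed sets covering the extreme points. They are the pieces, and their number is $1+\dim H^{n-1}(\Gamma)$.

We next compute this group. Each $M_\pi$ is an open cell, with the ordered positions and the masses as coordinates. Suppose that $\pi'$ occurs in $\partial\pi$. Then $M_{\pi'}$ is approached from $M_\pi$ in just one way: either the mass at a point of weight one tends to zero, or an outermost interior point tends to a vacant end. In both cases $M_\pi\cup M_{\pi'}$ is homeomorphic to a closed half-space with boundary $M_{\pi'}$.

No other cell of dimension $w(\pi)-1$ meets $\overline{M_\pi}$, since the weight on a component of $S$ cannot increase in a limit. By induction, $\overline{M_\pi}$ is a union of cells, and hence so is $\Gamma$.

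The exact sequences show that $H^{n-1}(\Gamma)$ is the cokernel of the connecting map

$$\bigoplus_{M_{\pi'}\subset\Gamma,\ w(\pi')=n-2}H^{n-2}(M_{\pi'})\ \longrightarrow\ \bigoplus_{\pi\text{ free}}H^{n-1}(M_\pi).$$

A half-space has zero cohomology, so this map is the transpose of $\partial$. Its cokernel has dimension $\nu$.

To prove (5), consider the complex of all patterns, including the empty one. On a single interval or point it is exact, by inspection. The complex for $S$ is the tensor product of these, and so is also exact. Let $f_m$ be the number of patterns of weight $m$, and let $\nu_m$ be the dimension of the kernel of $\partial$ on their span. Then

$$f_m=\nu_m+\nu_{m-1},\qquad\sum_m f_my^m=\Big(\frac{1+y}{1-y}\Big)^r(1+y)^q.$$

Dividing by $1+y$ and using $\nu\le\nu_{n-1}$ gives (5).

Finally, let $c=\Phi(\mu)$, where $\mu\in M_\pi$ has support $t$ and $\pi$ is free. By (R3) and (2), the range of $\hat A(t)$ contains $\hat b(t)+\hat\beta(t)$ for all small $\beta$. So $\hat A(t)$ has rank $n-1$. Let $g$ span its null space. Then $F(c)$ is an edge parallel to $g$, by (2), (4) and Lemma 6. The derivative of $\Phi$ on $M_\pi$ has as its image the row space of $\hat A(t)$. Near $c$, therefore, $W_0$ is a smooth hypersurface with normal $g$.

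Choose costs $c+\varepsilon g_\varepsilon\notin W\cup N$ with $\varepsilon\downarrow0$ and $g_\varepsilon\to g$. By (3), their optimal solutions tend to the end of $F(c)$ which minimizes $g^{\mathrm T}x$. Using $-g$ gives the other end. So this edge joins the pieces belonging to the two sides of the hypersurface.

By Lemma 4(a), $\mathbb R^n\setminus\Phi(\Gamma\cap B_{n-2})$ is connected. Any two components of $\mathbb R^n\setminus W_0$ are consequently linked by a sequence of such crossings. □

We can now answer the question of the introduction.

**Theorem 8.** *Let $S=[0,1]$, let $a$ be analytic and satisfy* (1), *and let $b$ be smooth. For almost every $\beta\in P$, the program with right hand side $b+\beta$ has the following properties.*

(a) *It has at most two pieces.*

(b) *It has exactly two if and only if every subset of $[0,1]$ of weight $n-1$ is contained in the active set of a feasible solution.*

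(c) *If $b$ is analytic, any two extreme points are joined either by a slide, or by a slide, a pivot and another slide.*

**Proof.** By (1) the functions $a_1,\dots,a_n$ are linearly independent. Since they are analytic, their Wronskian has finitely many zeros. Lemmas 1 and 2 show that the program is regular for almost every $\beta$, and we may suppose that it is feasible.

The two patterns of weight $n-1$ have the same non-zero image under $\partial$. Thus $\nu=1$ if both are free, and $\nu=0$ otherwise. Theorem 7 gives (a) and (b).

With analytic data, the set of extreme points is definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. The components of a definable set are path connected [5]. If there are two, Theorem 7 supplies an edge joining them. □

For one interval and $q$ ordinary constraints, (5) gives at most $2^q+1$ pieces, again independently of $n$. For two intervals, as in a two-sided constraint, it gives $2n$. The next result shows that this growth really occurs.

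We use [1, Theorem 4], whose proof applies equally to a union of intervals. It concerns a feasible point whose slack has finitely many zeros, all of finite multiplicity. Such a point is extreme if and only if the vectors $a^{(j)}(s)$, with $s$ active and $j$ less than its multiplicity, span $\mathbb R^n$.

**Theorem 9.** *Let $S$ consist of $r$ intervals. Let $b=-1$, and let $a_1,\dots,a_n$ be a basis for the polynomials of degree at most $n$ with zero integral over the first interval. After any sufficiently small perturbation $\beta\in P$, the number of pieces is at least*

$$[y^n]\frac{(1+y)^2(1+y^2)^{r-1}}{(1-y^2)^r}.\tag{6}$$

*Consequently, when $q=0$, the bound* (5) *is attained by regular programs for $r=1$ and $r=2$, and has the correct order $n^{r-1}$ for every fixed $r$.*

**Proof.** Condition (1) is clear, and the rank condition follows from Lemma 1. Let $V$ be the span of $a_1,\dots,a_n$ and $1-\beta$. For small $\beta$, no non-zero member of $V$ has more than $n$ zeros in the convex hull of $S$, counting multiplicities. Otherwise, normalizing and letting $\beta\to0$, Rolle's theorem would give a non-zero polynomial of degree at most $n$ with $n+1$ zeros.

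Integration over the first interval shows that each non-zero member of $V$ which is non-negative on $S$ is a positive multiple of a slack. A member of $V$ is determined up to a factor by $n$ zeros. By the result just quoted, the extreme points are therefore the feasible points whose slacks have exactly $n$ zeros in $S$.

For such a point, record the number of zeros in each interval and the ends at which the multiplicity is odd. This record is locally constant on the set of extreme points. Indeed, under a small change the number of zeros near a given zero cannot increase, and it cannot decrease because the total is fixed. Its parity near an end is that of the multiplicity at the end, since interior zeros have even multiplicity.

Now let $t$ have weight $n$ and contain both ends or neither end of each gap between consecutive intervals. There is a non-zero $z\in V$ with $\hat z(t)=0$. It has no further zeros, so within the convex hull of $S$ it changes sign exactly at the gap ends in $t$. Thus one of $\pm z$ is non-negative on $S$, and gives an extreme point. Different patterns give different records, and (6) counts these patterns.

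The number (6) is $2$ for $r=1$ and $2n$ for $r=2$. In general the pole at $y=1$ shows that it is asymptotic to $2n^{r-1}/(r-1)!$. By Lemma 2, almost all these programs are regular. □

## 6. Descent paths

The path in Theorem 8 may increase the cost. If this is forbidden, the number of pivots is no longer bounded.

**Theorem 10.** *For each integer $m\ge1$ there is a program on an interval, with $n=3$ and analytic data satisfying* (1), *which has the following property after any sufficiently small perturbation $\beta\in P$. From a certain extreme point, every sequence of slides and pivots which reaches an optimal solution without increasing the cost contains at least $m$ pivots.*

**Proof.** Consider

$$\text{minimize } -x_1\quad\text{subject to } x_1(s^2-\tfrac13)+x_2s+x_3\cos\pi s\ge-1\ \text{ for } s\in S=[-\tfrac32,\,m+\tfrac12].$$

The three coefficient functions have zero integral over $[-1,1]$, so (1) holds.

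We begin by attaching a label to certain slacks. Suppose that $z=h+x_3\cos\pi s$ is non-negative on $S$, that $h''>0$, and that $z$ has at least three zeros counting multiplicities. Then $x_3\ne0$. Write

$$z=f+(|x_3|+x_3\cos\pi s),\qquad f=h-|x_3|.$$

The bracket is non-negative, and vanishes at the integers $j$ with $(-1)^jx_3<0$. We have $f\le0$ at the zeros of $z$, and $f(j)\ge0$ at each such $j\in S$. By strict convexity, $j$ cannot lie strictly between two zeros.

Nor can $j$ be a zero. It is interior to $S$, so we would have $f(j)=f'(j)=0$, and $z$ would have just one double zero. There is therefore a unique integer $J$ such that $(-1)^Jx_3>0$ and all the zeros of $z$ lie in $(J-1,J+1)$. This label is locally constant, and the labels of two slacks with a common zero differ by at most one.

A positive multiple of $(s-m)^2$ is a slack. Hence the face $\{x\in F:z_x(m)=0\}$ has an extreme point $\xi$ with $\xi_1>0$. Its slack has at least three zeros, by [1, Theorem 4], and its label is $m$.

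Let $Y$ be the set of $x\in F$ with $x_1\ge\xi_1/2$ whose slacks have at least three zeros. By Rolle's theorem $Y$ is compact. So $J$ extends to a locally constant function on a neighbourhood of $Y$.

The perturbed feasible region lies between $(1-\max_S|\beta|)F$ and $(1+\max_S|\beta|)F$. As $\beta\to0$, every limit of its extreme points with $x_1\ge\xi_1/2$ belongs to $Y$, and limits of active points are active. By compactness, for small $\beta$ all these extreme points have labels, and the following statements hold for them.

- One of them, close to $\xi$, has label $m$. To find it, minimize the linear function defining a small cap about $\xi$.
- The labels at the ends of an edge differ by at most one, since both ends share an active point of its midpoint.
- An optimal one has label at most $0$. For it has an active point $s\le0$, as otherwise $(\varepsilon,1,0)$ would be a feasible descent direction for small $\varepsilon>0$.

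A descent path from the first of these points keeps $x_1\ge\xi_1/2$. Slides preserve the label, so at least $m$ pivots are needed. □

The same labels show that boundedness cannot be omitted from Theorem 8. On the same interval take $a=(1,s,\cos\pi s)^{\mathrm T}$ and $b=-s^2+\beta$, with $\beta$ small. Every extreme point now has a label. For $j=0,\dots,m$, the face $\{x\in F:z_x(j)=0\}$ is non-empty and contains no line, so it has an extreme point, whose label is $j$. There are thus at least $m+1$ pieces.

There is also a setting in which descent needs no pivots at all. It includes periodic constraints, with $S$ a circle, when $n$ is even.

**Theorem 11.** *Suppose that the program is feasible and regular, and that no pattern has weight $n-1$. Let $c$ have a unique optimal solution. For almost every $c_0$, the path $x((1-\theta)c_0+\theta c)$, $0\le\theta\le1$, is a slide along which $c^{\mathrm T}x$ never increases.*

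**Proof.** Here $W\subset\Phi(B_{n-2})$, so $\mathcal H^{n-1}(W\cup N)=0$. For almost every $c_0$ the segment $[c_0,c)$ misses this set. The path is then defined and continuous, and the cost is monotone by (3). □

## 7. Higher dimensions

Theorem 5 and Lemma 4 bound the number of pieces by a polynomial in $n$, for any fixed $S$. We now show that only the one-dimensional faces contribute to its degree.

Freeness is a weak form of the neighbourliness studied by Vassiliev [15], who found topological obstructions to it. We obtain an obstruction by letting active points collide, a device familiar in multivariate interpolation (see, for example, [4]).

**Lemma 12.** *In a regular program, a free pattern has fewer than $\binom{d+2}{2}$ points in each face of dimension $d\ge2$.*

**Proof.** Let $\Lambda_{d,m}$ be the set of non-negative integer vectors in $\mathbb R^d$ with coordinate sum at most $m$. We claim that a non-negative polynomial of degree at most $2m$ which vanishes on $\Lambda_{d,m}$ is zero. This is clear if $d=0$ or $m=0$. Otherwise, by induction, the polynomial vanishes on the hyperplane $u_d=0$. Being non-negative, it is divisible by $u_d^2$. The quotient is non-negative and vanishes on a translate of $\Lambda_{d,m-1}$, so it is zero by induction.

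Suppose that a free pattern has at least $\kappa=\binom{d+2}2=|\Lambda_{d,2}|$ points in a face $\sigma$ of dimension $d$. Take local coordinates on $\sigma$. Place $\kappa$ points at $\varepsilon\Lambda_{d,2}$, and keep the remaining set $t'$ fixed away from the origin.

For any small $\beta$, condition (R3) gives a feasible slack $z_\varepsilon$ of the perturbed program which vanishes at all these points. By (1), along a sequence $\varepsilon\to0$ these slacks converge, with all their derivatives, to a feasible slack $z$.

All derivatives of $z|_\sigma$ of order at most five vanish at the origin. Suppose not. Let $Q_\varepsilon(u)$ be the Taylor polynomial of degree five of $u\mapsto z_\varepsilon(\varepsilon u)$. Its norm is at least a positive constant times $\varepsilon^5$, while the remainder is $O(\varepsilon^6)$ on bounded sets. A limit point of $Q_\varepsilon/\|Q_\varepsilon\|$ is then a non-zero, non-negative polynomial vanishing on $\Lambda_{d,2}$. Its degree is even, and so at most four. This contradicts the claim.

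For every small $\beta$ we can therefore choose $x$ so that $a^{\mathrm T}x-b-\beta$ satisfies these $\binom{d+5}5$ vanishing conditions, together with the $n-1-(d+1)\kappa$ conditions (2) at $t'$. By Hermite interpolation, all these conditions are independent on $P$. Their number cannot exceed the number $n$ of unknowns, and so

$$\binom{d+5}{5}\le(d+1)\kappa+1.$$

But for $d\ge2$,

$$\binom{d+5}5=\frac{(d+3)(d+4)(d+5)}{60}\,\kappa\ \ge\ (d+\tfrac32)\kappa\ \ge\ (d+1)\kappa+3.\qquad\square$$

**Theorem 13.** *Let $S$ have $e$ faces of dimension one. There is a constant $C$, depending only on $S$, with the following property. Let $a$ satisfy* (1) *and the rank condition. Then, for almost every $\beta\in P$, the program with right hand side $b+\beta$ has at most $Cn^{e-1}$ pieces if $e\ge1$, and at most one piece if $e=0$ and $n>C$.*

**Proof.** By Lemma 2 we may suppose that the program is regular. By Lemma 12, the numbers of points which a free pattern has in faces of dimension other than one are bounded in terms of $S$.

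If $e\ge1$, these numbers and the numbers in $e-1$ of the one-dimensional faces determine the pattern, since its weight is $n-1$. So there are $O(n^{e-1})$ free patterns. If $e=0$, there are none for large $n$. Now apply Lemma 4(b) and Theorem 5. □

The first case covers a polytope with $e$ edges. The second covers spheres of dimension at least two and balls of dimension at least three.

## 8. Discussion

In finite linear programming, a generic perturbation of the right hand side removes degeneracy and leaves the extreme points isolated. In the semi-infinite case it need not remove degeneracy, as was pointed out in [1]. On an interval, with analytic coefficients and a bounded feasible region, it instead merges the extreme points into one or two pieces.

The standing assumption of [1] is weaker than (1), since it requires only bounded level sets of the cost. In that case we may add the constraint $c^{\mathrm T}x\le\gamma$ as an isolated point of $S$. For analytic $a$ on an interval, Theorem 7 then gives at most three pieces for almost every perturbation.

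These results concern the existence of paths and give no bound on the work needed to follow them. A slide may pass through degenerate extreme points, where the numerical difficulties described in [1] remain. Theorem 10 also shows that a method which insists on descent can be forced to pivot many times.

Two quantitative questions are left open. For $r\ge3$ intervals, the leading constants in (5) and (6) differ by the factor $2^{r-2}$, and we have not determined the true constant. We also do not know whether the exponent $e-1$ in Theorem 13 is attained when $S$ is a polytope of dimension at least two.
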